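# Oracle-efficient learning under covariate shift: misspecification amplification, measure discrepancies and the order of a loss family

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a hypothesis class approximates the regression function within $\epsilon$, and that the target density is at most $B$ times the source density. Least squares can then have target error of order $B\epsilon^2$. Amortila, Cao and Krishnamurthy (2024) removed the factor $B$ by a min–max search over the class, and left open whether this can be done efficiently. We settle the question for learners that access the class through a loss minimization oracle. For every affine-invariant family of losses containing the square loss, the optimal factor is $\Theta(B^{1/m})$, where $2m-1$ is the largest odd degree of a monomial in the family. With unlabeled target data, it is $\Theta(B)$ if all the losses are convex, and $\Theta(1)$ otherwise. The lower bounds are unconditional and cover improper learners. They also show that the regret term $\epsilon\sqrt K\,T$ is unavoidable for contextual bandit algorithms based on regression oracles.

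## 1 Introduction

Under covariate shift, a predictor is trained on a source domain and evaluated on a target domain with the same regression function (Shimodaira, 2000). Such shifts are built into bandit problems and reinforcement learning, where data collected by one policy are used to choose another. If the model is well specified and the density ratio is at most $B$, least squares is consistent on the target.

Misspecification changes this. Amortila et al. (2024) consider a finite class $\mathbb H$ containing a function uniformly within $\epsilon$ of the regression function. They show that least squares can have target error of order $B\epsilon^2$ with unlimited data, and call this *misspecification amplification*. Their *disagreement-based regression* attains $17\epsilon^2+O(B\log|\mathbb H|/n)$ from $n$ examples. However, it solves a nonconvex min–max problem over pairs of hypotheses, and they leave the computational question open.

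The same gap appears in contextual bandits with $K$ actions and $T$ rounds. An algorithm that enumerates the class pays $O(\epsilon T)$ for misspecification (Auer et al., 2002). The reduction to regression of Foster and Rakhlin (2020) pays $O(\epsilon\sqrt K\,T)$.

For an unstructured class, efficiency is usually measured in calls to an optimization oracle. We study this model using two ideas of Dhouib and Maghsudi (2022). The first is to compare measures by a one-sided discrepancy, the Integral Measure Discrepancy (IMD). The second is to localize class by class. They show that the cost of relaxing an alignment then depends on the total mass added to the source, and no longer on the largest density ratio. Our contributions are as follows.

- We prove that a hypothesis can be hidden from an oracle whenever an IMD between laws of predicted values vanishes for each label class.
- We determine the optimal amplification of every loss family up to universal constants, with and without unlabeled target data.
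- We prove that the factor $\sqrt K$ is optimal for contextual bandits with regression oracles.
- We attain the fast rate of disagreement-based regression with polynomially many calls to an absolute loss oracle that accepts signed weights.

The table gives the optimal factor multiplying $\epsilon^2$ in the main cases.

| Losses accepted by the oracle | No target data | Unlabeled target data |
|---|---|---|
| Weighted least squares, or all convex losses | $\Theta(B)$ | $\Theta(B)$ |
| Square loss with signed weights | $\Theta(B)$ | $\Theta(1)$ |
| Polynomials of degree at most $2m-1$, or at most $2m$ ($m\ge2$) | $\Theta(B^{1/m})$ | $\Theta(1)$ |
| Absolute loss with signed weights | $\Theta(1)$ | $\Theta(1)$ |

**Outline of the paper.** Section 2 defines the model, and Section 3 gives the hiding principle. Sections 4 and 5 classify loss families without and with target data. Section 6 treats particular oracles and contextual bandits. All proofs are in the appendix.

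## 2 Problem setup and notations

The source domain is a distribution $\mathcal S$ on $\mathbb X\times[-1,1]$, with feature marginal $\mathcal S_{\mathbb X}$ and regression function $f^*(x)=\mathbb E[y\mid x]$. The target marginal satisfies $\mathcal T_{\mathbb X}\le B\,\mathcal S_{\mathbb X}$, where $B\ge1$. The hypothesis space $\mathbb H$ is a finite list of functions $\mathbb X\to[-1,1]$, one of which satisfies $\|\bar h-f^*\|_\infty\le\epsilon\le1$. The target risk of an arbitrary predictor $g$ is
$$\mathfrak L_{\mathcal T}(g)=\mathbb E_{\mathcal T_{\mathbb X}}[(g-f^*)^2].$$
We take $\mathbb X$ finite, although no upper bound depends on its size. We write $\mu(\ell)=\int\ell\,d\mu$, and $\Pi_k$ for the real polynomials of degree at most $k$.

**Definition 1 (Loss family and order).** A *loss family* is a convex cone $\mathbb L$ of continuous functions $\mathbb R\to\mathbb R$ that contains the constants and $u\mapsto u^2$. It must be closed under locally uniform limits and under the substitutions $\ell\mapsto\ell(a\,\cdot+b)$ for $a,b\in\mathbb R$. Its *order* is
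$$m(\mathbb L)=\sup\{m\ge1:\ (u\mapsto u^{2m-1})\in\mathbb L\}\in\{1,2,\dots,\infty\}.$$

The argument $u$ is the prediction. Weights, labels and scale parameters are part of $\ell$. The order is at least $1$, because $((u+b)^2-b^2)/(2|b|)\to\pm u$ as $b\to\pm\infty$. The smallest loss family consists of the convex quadratics and corresponds to weighted least squares.

An *$\mathbb L$-oracle* receives any finite list of pairs $(x_i,\ell_i)\in\mathbb X\times\mathbb L$. It returns a whole function $h\in\mathbb H$ minimizing $\sum_i\ell_i(h(x_i))$. The points need not come from the sample. A call may instead look up the $j$-th hypothesis of $\mathbb H$. The enumeration of $\mathbb H$ and the order used to break ties are arbitrary parts of the instance.

A learner knows $\mathbb X$, $B$, $\epsilon$ and $|\mathbb H|$, and accesses $\mathbb H$ only through calls. It may be randomized and adaptive, and its output need not belong to $\mathbb H$.

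**Definition 2 (Amplification factor).** $A_{\mathbb L}(B)$ is the infimum of the numbers $A$ for which some learner guarantees
$$\mathbb E\,\mathfrak L_{\mathcal T}(g)\le A\epsilon^2+\gamma$$
on every instance and for every given $\gamma\in(0,1]$, using $\mathrm{poly}(\log|\mathbb H|,\log|\mathbb X|,1/\gamma)$ source examples and calls. The polynomial may depend on $\mathbb L$ and $B$. The factor $A^+_{\mathbb L}(B)$ is defined in the same way, with polynomially many unlabeled target points also allowed.

## 3 Role of the measure discrepancy in hiding a hypothesis

**Definition 3 (IMD; Dhouib and Maghsudi, 2022).** Let $\mathbb F$ be a set of nonnegative functions containing $0$. For finite measures $\mathcal Q_1$ and $\mathcal Q_2$,
$$\mathrm{IMD}_{\mathbb F}(\mathcal Q_1,\mathcal Q_2)=\sup_{f\in\mathbb F}\ \mathcal Q_1(f)-\mathcal Q_2(f).$$

We first apply this to probability measures on a finite set $V$ of predicted values. Let $\mathbb F$ consist of the restrictions to $V$ of those losses in $\mathbb L$ that map $V$ into $[0,1]$. We write
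$$\mu\preceq\nu\quad\Longleftrightarrow\quad\mathrm{IMD}_{\mathbb F}(\mu,\nu)=0\quad\Longleftrightarrow\quad\mu(\ell)\le\nu(\ell)\ \text{ for all }\ell\in\mathbb L.$$
This relation compares expected losses. The next result turns it into a statement about exact minimizers.

**Proposition 4 (Hiding a hypothesis).** Let $|\mathbb X|=N$, let $|V|\ge2$, and let $\mu$ give mass at least $p>0$ to each point of $V$. For every integer $k\ge1$ there is a class $\mathbb G\subseteq V^{\mathbb X}$, with $|\mathbb G|\ge N$ and $\log|\mathbb G|=O(kp^{-2}\log(N/p))$, that has the following property. Suppose that $h\in V^{\mathbb X}$ has independent coordinates with laws $\nu_x\succeq\mu$. Then, for any fixed losses $\ell_x\in\mathbb L$,
$$\mathbb P\Big[\sum_x\ell_x(h(x))<\min_{g\in\mathbb G}\sum_x\ell_x(g(x))\Big]\le e^{-2k}.$$

The class $\mathbb G$ depends neither on the losses nor on the laws $\nu_x$. We will take $\mathbb H=\mathbb G\cup\{\bar h\}$, and $\nu_x$ will be the posterior law of $\bar h(x)$ given the data. It is therefore enough to find one measure $\mu$ that lies below the law of $\bar h(x)$ in each label class.

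**Example 5 (Convex losses).** Let $q<1/4$ and $\lambda\le1/2$, and let the labels be $\pm1$. Independently at each point, draw a uniform sign $\xi$ and set
$$(\bar h(x),f^*(x))=\begin{cases}\xi\cdot(\lambda,\ \lambda)&\text{with probability }q,\\[2pt] \xi\cdot\Big(2\lambda\sqrt q,\ -\dfrac{\lambda\sqrt q}{2(1-q)}\Big)&\text{otherwise.}\end{cases}$$
The misspecification is at most $3\lambda\sqrt q$. The two cases contribute opposite amounts to $\mathbb E[y\bar h(x)]$, so $\bar h(x)$ has mean zero in both label classes. By Jensen's inequality, no convex loss chosen from the label prefers $\bar h(x)$ to $0$ on average. Yet the rare points form a target with density ratio about $1/q$, on which predicting $0$ costs $\lambda^2$.

## 4 Relating amplification and the order of the loss family

To extend the example, we need to know what a family of finite order can contain.

**Proposition 6 (Structure of loss families).** Let $\mathbb L$ be a loss family.

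1. $\Pi_{2m-1}\subseteq\mathbb L$ for every positive integer $m\le m(\mathbb L)$.
2. If $\mathbb L$ contains a nonconvex loss, then $\Pi_2\subseteq\mathbb L$.
3. If $m=m(\mathbb L)$ is finite, then either $\mathbb L\subseteq\Pi_{2m}$, or there is $\kappa\in\{-1,1\}$ such that $\kappa\ell^{(2m)}\ge0$ for every smooth $\ell\in\mathbb L$.

In particular, a family containing a nonpolynomial loss and its negative has infinite order. For finite order, point 3 controls the error of polynomial extrapolation, which gives the following construction.

**Proposition 7 (Vanishing IMD in each label class).** Let $\mathbb L$ have finite order $m$, let $0<q<4^{-m}$, and let $0<\lambda\le1/2$. There are a finite set $V\subset[-\lambda,\lambda]$, probability measures $\mu,\nu$ on $V$, and a function $\rho:V\to[-\lambda,\lambda]$ with the following properties.

1. $\nu(\{\lambda\})=\nu(\{-\lambda\})=q/2$, $\rho(\pm\lambda)=\pm\lambda$, and $|\rho(v)-v|\le3\lambda q^{1/(2m)}$ on $V$.
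2. For $y=\pm1$, the measure $\nu_y=(1+y\rho)\nu$ is a probability measure, and $\mu\preceq\nu_y$.
3. $\mu$ is symmetric and gives each point of $V$ mass at least $p=p(m,q)>0$. For $m=1$ one can take $p=q/4$.

Combining Propositions 4 and 7 gives our lower bound.

**Theorem 8 (Oracle lower bound).** Let $\mathbb L$ have finite order $m$. Let $B>2\cdot4^m$, $\epsilon\in(0,1]$ and $n\ge2$. For every learner using at most $n$ source examples and $n$ calls, there is an instance with $\log|\mathbb X|=O(\log(nB))$ and $\log|\mathbb H|=O_{m,B}(\log^2n)$ on which
$$\mathbb E\,\mathfrak L_{\mathcal T}(g)\ge\frac1{180}\min\{1,\ B^{1/m}\epsilon^2\}.$$
If all losses in $\mathbb L$ are convex, this holds even when the learner also receives $n$ unlabeled target points. In that case $m=1$ and $\log|\mathbb H|=O(B^2\log^2(nB))$.

Since $\log|\mathbb H|$ is polylogarithmic in $n$, disagreement-based regression has risk at most $17\epsilon^2+o(1)$ on these instances. The obstacle is therefore computational. It persists for $\exp(\Omega_{m,B}(\sqrt{\log|\mathbb H|}))$ examples and calls, with unlimited computation between calls. The exponent $1/m$ is exact.

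**Theorem 9 (Classification without target data).** For every loss family of order $m\in\{1,\dots,\infty\}$ and every $B\ge1$,
$$\frac{B^{1/m}}{180}\le A_{\mathbb L}(B)\le4B^{1/m},$$
where $B^{1/\infty}=1$.

The algorithm corrects a predictor $g$ until its residual has small correlation with $(h-g)^{2m-1}$ for every $h\in\mathbb H$. This bounds the source error in $L^{2m}$. By Proposition 6 and the Weierstrass theorem, the factor stays bounded as $B\to\infty$ only when $\mathbb L$ contains every continuous loss.

## 5 Incorporating unlabeled target data

Uniform misspecification is a per-class error bound in which every point is its own class. The analysis of Dhouib and Maghsudi (2022) then suggests relaxing the source point by point and paying only for the total mass.

**Proposition 10 (Pointwise relaxation).** Let $g:\mathbb X\to[-1,1]$ and $w:\mathbb X\to\mathbb R_+$. Define
$$\mathbb F_g=\{(h-g)^2:h\in\mathbb H\}\cup\{0\},\qquad U(g,w)=\max_{h\in\mathbb H}\big(\mathbb E_{\mathcal S}[w\,(y-g)(h-g)]\big)_+.$$
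Then
$$\sqrt{\mathfrak L_{\mathcal T}(g)}\le\Big(1+\sqrt{\mathbb E_{\mathcal S}[w]}\Big)\epsilon+\sqrt{U(g,w)}+\sqrt{\mathrm{IMD}_{\mathbb F_g}(\mathcal T_{\mathbb X},w\mathcal S_{\mathbb X})}.$$

The global relaxation $w\equiv B$ cancels the IMD at the price of amplification. A relaxation of mass one avoids that price, and it need not be close to the true density ratio. Maximizing the empirical IMD is a least squares problem with negative weights on the target points. By Proposition 6, a single nonconvex loss makes such weights available.

**Theorem 11 (Classification with target data).** Let $\mathbb L$ be a loss family and let $B\ge1$.

1. If every loss in $\mathbb L$ is convex, then $B/180\le A^+_{\mathbb L}(B)\le4B$.
2. Otherwise, $1\le A^+_{\mathbb L}(B)\le4$.

For the square loss, neither signed weights nor unlabeled target data alone improve the factor $\Theta(B)$. Together they reduce it to a constant.

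## 6 Some implications for specific choices of $\mathbb L$

### 6.1 Square loss: revisiting contextual bandits

In each of $T$ rounds, the learner sees an i.i.d. context $c_t$, chooses an action $a_t\in\{1,\dots,K\}$, and receives a reward in $[-1,1]$ with mean $f^*(c_t,a_t)$. Hypotheses are functions of the pair $x=(c,a)$, and one of them is uniformly within $\epsilon$ of $f^*$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_af^*(c_t,a)-f^*(c_t,a_t)\Big).$$

**Theorem 12 (The factor $\sqrt K$ is necessary).** Let $K\ge5$, $\epsilon\in(0,1]$ and $n\ge T\ge2$. Consider any bandit algorithm making at most $n$ calls to an oracle for convex losses, such as weighted least squares. There is an instance with $\log|\mathbb H|=O(K^2\log^2(nK))$ on which
$$\mathbb E\,\mathrm{Reg}_T\ge\frac T{10}\min\{1,\ \epsilon\sqrt K\}.$$

By comparison, EXP4 over the greedy policies of $\mathbb H$ has regret $2\epsilon T+O(\sqrt{KT\log|\mathbb H|})$ (Auer et al., 2002). Up to logarithms, this is also attainable with a cost-sensitive classification oracle for those policies (Agarwal et al., 2014). Theorem 12 therefore separates regression oracles from classification oracles.

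### 6.2 Convex objectives: revisiting robust optimization and online regression

Two common primitives are not minimizations of a sum of losses.

- A *convex optimization oracle* minimizes any given convex function $\mathbb R^{\mathbb X}\to\mathbb R$ over the convex hull of $\mathbb H$. This includes worst-group risks, distributionally robust risks and convex penalties on the predictions.
- An *online regression oracle* is a forecaster with square loss regret $O(\log|\mathbb H|)$ against $\mathbb H$, on every sequence of examples with labels in $[-1,1]$. Each round of each copy counts as one call.

**Proposition 13.** The convex case of Theorem 8 and Theorem 12 remain true when the learner can also call these two oracles, for some valid implementation of them.

SquareCB uses an online regression oracle and has regret $O(\sqrt{KT\log|\mathbb H|}+\epsilon\sqrt K\,T)$ (Foster and Rakhlin, 2020). Its misspecification term is thus optimal among reductions to that oracle, for $\epsilon\le1/\sqrt K$.

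### 6.3 Signed absolute loss: revisiting disagreement-based regression

The algorithms behind Theorems 9 and 11 use polynomially many examples, but we have not optimized that number. For the strongest oracle we also obtain the fast rate.

**Theorem 14 (Fast rate).** Suppose that the oracle minimizes $\sum_iw_i|h(x_i)-t_i|$ for arbitrary real weights $w_i$ and labels $t_i\in[-1,1]$. Using $n$ source examples, no target data and $O(n^4)$ calls, a randomized learner outputs $\hat h\in\mathbb H$ with
$$\mathbb E\,\mathfrak L_{\mathcal T}(\hat h)\le18\epsilon^2+B\,\frac{32\log|\mathbb H|+112}{n}.$$

Up to constants, this is the guarantee of Amortila et al. (2024), here in expectation. We replace their min–max solution by a draw from a mixed equilibrium of a similar game.

## 7 Related Work

**Amplification of misspecification.** Amortila et al. (2024) show that least squares and several other specific estimators fail to avoid amplification. Theorem 8 covers every learner in the oracle model. For linear models in dimension $d$ with very many actions, Du et al. (2020) and Lattimore et al. (2020) identify a statistical amplification of order $\sqrt d$. Rohatgi et al. (2025) and Jiang et al. (2026) study the computational cost of amplification along the horizon in autoregressive learning.

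**Learning through oracles.** Misspecified contextual bandits with regression oracles are treated by Foster and Rakhlin (2020), Foster et al. (2020), Krishnamurthy et al. (2021), and Qin and Zhang (2026). Krishnamurthy et al. prove a $\sqrt K$ lower bound for *average* misspecification and a restricted set of action distributions. Theorem 12 holds under uniform misspecification and leaves the actions unrestricted. Limits of optimization oracles in other problems are proved by Hazan and Koren (2016) and Golowich et al. (2024).

**Origins of the techniques.** Besides the ideas of Dhouib and Maghsudi (2022), our proofs use the following.

- The relation $\preceq$ is an integral stochastic order (Müller, 1997).
- Proposition 4 splits a sum into large and small terms as in Montgomery-Smith (1990), and uses small sample spaces as in Koller and Megiddo (1994).
- The rescaling in Proposition 6 is familiar from universal approximation (Leshno et al., 1993).
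- Moment matching is standard in statistical query lower bounds (Diakonikolas et al., 2017). Non-overlapping source and target samples appear in Ben-David and Urner (2012).
- The correction loop in our upper bounds is that of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Gopalan et al. (2022) use related conditions for importance weights.
- The equilibrium in Theorem 14 is computed by perturbed-leader self-play (Kalai and Vempala, 2005; Dudík et al., 2015).

## 8 Conclusion and future perspectives

We determined how much misspecification amplification an oracle-efficient learner must incur. Without target data, the answer is set by the order of the loss family. With unlabeled target data, it depends only on whether all the losses are convex.

Our lower bounds concern black-box access to worst-case classes, so they do not exclude algorithms that exploit the structure of a particular class. The hard classes have $\log|\mathbb H|$ growing with $B$, and the best factor for much smaller classes remains to be determined. So does the optimal sample complexity in Theorems 9 and 11.

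## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- S. Ben-David, R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. ALT, 2012.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- S. Dhouib, S. Maghsudi. Connecting sufficient conditions for domain adaptation: source-guided uncertainty, relaxed divergences and discrepancy localization. arXiv:2203.05076, 2022.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
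- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. COLT, 2015.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. FOCS, 2024.
- P. Gopalan, O. Reingold, V. Sharan, U. Wieder. Multicalibrated partitions for importance weights. ALT, 2022.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
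- T. Jiang, H. Zhang, Y. Li, S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
- D. Koller, N. Megiddo. Constructing small sample spaces satisfying given constraints. SIAM J. Discrete Math., 1994.
- S. K. Krishnamurthy, V. Hadad, S. Athey. Adapting to misspecification in contextual bandits with offline regression oracles. ICML, 2021.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.
- S. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS, 1990.
- A. Müller. Stochastic orders generated by integrals: a unified study. Adv. Appl. Probab., 1997.
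- H. Qin, C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. COLT, 2025.
- H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. J. Stat. Plan. Inference, 2000.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

## A Proofs for the different claims

### Proof of Proposition 4

After decreasing $p$ by a factor of at most two, assume that $1/p$ is an integer. Put $r=2k/p$ and $s=4k/p^2$, so that $ps=2r$ and $\sqrt{ks}=r$. Fix a linear order on $\mathbb X$.

**The class.** The three-coordinate marginals of a distribution on $V^{\mathbb X}$ are determined by at most $(N|V|)^3$ expectations. By Carathéodory's theorem, there is a distribution $\pi$, supported on at most $(N|V|)^3+1$ functions, whose coordinates are 3-wise independent with law $\mu$.

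Let $\mathbb G$ contain every function obtained by the following steps. Cut $\mathbb X$ into $r$ possibly empty intervals, use a member of $\operatorname{supp}\pi$ on each interval, and then overwrite at most $s$ values by elements of $V$. We have
$$|\mathbb G|\le(N+1)^r\big((N|V|)^3+1\big)^r(N|V|)^s.$$
This gives the size bound, since $|V|\le1/p$. Changing one value of a fixed member of $\operatorname{supp}\pi$ gives $N$ distinct functions, so $|\mathbb G|\ge N$.

**Normalization.** Subtract constants so that $\min_V\ell_x=0$. Write $b_x=\max_V\ell_x$ and $L(g)=\sum_x\ell_x(g(x))$. If at most $s$ of the $b_x$ are positive, then $\min_{\mathbb G}L=0$ and the claim holds.

Otherwise, let $I$ consist of $s$ points with the largest $b_x$, and put
$$b=\min_{x\in I}b_x,\qquad M=\sum_{x\notin I}\mu(\ell_x),\qquad W^2=\sum_{x\notin I}b_x^2.$$

**The random function has large loss.** Let $Y_x=(b/b_x)\ell_x(h(x))$ for $x\in I$, and $Y_x=\ell_x(h(x))$ otherwise. Then $L(h)\ge\sum_xY_x$. Since $\nu_x(\ell_x)\ge\mu(\ell_x)\ge pb_x$, this sum has mean at least $psb+M$. Its terms are independent, and their squared ranges sum to at most $sb^2+W^2$. By Hoeffding's inequality, with probability at least $1-e^{-2k}$,
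$$L(h)\ge psb+M-\sqrt k\,(b\sqrt s+W)=M+rb-\sqrt k\,W.\tag{1}$$

**Some member of $\mathbb G$ has small loss.** For $x\notin I$, let $v_x=\mathrm{Var}_\mu(\ell_x)$. The loss takes each of the values $0$ and $b_x$ with probability at least $p$, so $pb_x^2/2\le v_x\le b^2/4$. Thus $\sigma^2=\sum_{x\notin I}v_x$ satisfies $\sqrt r\,\sigma\ge\sqrt k\,W$.

For $j=1,\dots,r-1$, cut $\mathbb X$ after the first point where the running sum of these variances reaches $j\sigma^2/r$. The variance $\sigma_j^2$ carried by the $j$-th interval is at least $\sigma^2/r-b^2/4$. Hence $\sigma_j\ge\sigma/\sqrt r-b/2$.

For $g\sim\pi$, let $Z$ be the sum of $\ell_x(g(x))-\mu(\ell_x)$ over the points of the $j$-th interval that lie outside $I$. By 3-wise independence,
$$\mathbb EZ=0,\qquad\mathbb EZ^2=\sigma_j^2,\qquad\mathbb EZ^3\le b\sigma_j^2.$$
If $-a$ is the smallest value of $Z$, then
$$0\le\mathbb E[(Z+a)(Z-\sigma_j)^2]=\mathbb EZ^3-2\sigma_j^3+2a\sigma_j^2.$$
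It follows that $a\ge\sigma_j-b/2$, which also holds when $\sigma_j=0$.

On each interval, use a member of $\operatorname{supp}\pi$ attaining this smallest value. On $I$, overwrite the values by minimizers of $\ell_x$. The resulting $g\in\mathbb G$ satisfies
$$L(g)\le M-\sqrt r\,\sigma+rb\le M+rb-\sqrt k\,W.$$
Comparison with (1) proves the claim. ∎

### Proof of Proposition 6

**Point 1.** If $u^j\in\mathbb L$ with $j$ odd, then $\pm(u+b)^j\in\mathbb L$ for all $b$. These functions span $\Pi_j$.

The other points use two observations. First, convolving $\ell\in\mathbb L$ with a smooth compactly supported probability density gives a locally uniform limit of nonnegative combinations of translates of $\ell$. Smooth losses are therefore dense in $\mathbb L$.

Second, suppose that $\Pi_{j-1}\subseteq\mathbb L$ and that $\ell\in\mathbb L$ is smooth. Subtract from $u\mapsto\ell(b+au)$ its Taylor polynomial of degree $j-1$, divide by $a^j$, and let $a\downarrow0$. This gives
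$$\big(u\mapsto\ell^{(j)}(b)\,u^j\big)\in\mathbb L.\tag{2}$$

**Point 2.** Limits of convex functions are convex, so some smooth $\ell\in\mathbb L$ has $\ell''(b)<0$ for some $b$. By (2), $-u^2\in\mathbb L$. Hence $\Pi_2\subseteq\mathbb L$.

**Point 3.** Suppose that neither sign $\kappa$ works. Then (2) gives $\pm u^{2m}\in\mathbb L$, so $\Pi_{2m}\subseteq\mathbb L$. If a smooth loss had $\ell^{(2m+1)}(b)\ne0$, then (2) and the reflection $u\mapsto-u$ would give $u^{2m+1}\in\mathbb L$. This contradicts the definition of $m$. All smooth losses therefore belong to $\Pi_{2m}$, and by density so do all losses. ∎

### Proof of Proposition 7

Put $\eta=2q^{1/(2m)}<1$. Take the $2m$ symmetric nodes
$$t_j=\lambda\eta\cos\frac{j\pi}{2m-1},\qquad j=0,\dots,2m-1,$$
and let $V$ consist of these nodes and $\pm\lambda$. Let $L_j$ be the Lagrange basis of $\Pi_{2m-1}$ at the nodes. Set $a_j=|L_j(\lambda)|+|L_j(-\lambda)|>0$ and $a=\sum_ja_j$. These numbers do not depend on $\lambda$.

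The Chebyshev polynomial $C$ of degree $2m-1$ satisfies $C(t_j/(\lambda\eta))=(-1)^j$, and this is also the sign of $L_j(\lambda)$. Moreover, $C(z)\le\frac12(2z)^{2m-1}$ for $z\ge1$. By interpolation and symmetry,
$$a=2C(1/\eta)\le(2/\eta)^{2m-1},\qquad\text{so}\qquad qa\le\eta/2.\tag{3}$$

Consider the signed measures
$$e_\pm=\delta_{\pm\lambda}-\sum_jL_j(\pm\lambda)\,\delta_{t_j},$$
which have total mass zero. For smooth $\ell$, the interpolation remainder formula gives points $\xi_\pm$ such that
$$e_\pm(\ell)=\frac{\ell^{(2m)}(\xi_\pm)}{(2m)!}\prod_j(\pm\lambda-t_j).$$
The product is the same positive number for both signs. By Proposition 6, one of two cases holds:

- $\mathbb L\subseteq\Pi_{2m}$. Then $e_+(\ell)=e_-(\ell)$ on $\mathbb L$, and we set $\kappa=0$.
- For some $\kappa\in\{-1,1\}$, we have $\kappa e_\pm(\ell)\ge0$ for all smooth losses, and by density for all losses.

Define
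$$\nu=\frac q2(\delta_\lambda+\delta_{-\lambda})+(1-q)\sum_j\frac{a_j}{a}\delta_{t_j},\qquad\rho\,\nu=\frac{q\lambda}2(e_+-e_-),\qquad\mu=\nu-\kappa\frac{q\lambda}2(e_++e_-).$$

**Point 1.** We have $\rho(\pm\lambda)=\pm\lambda$. At a node, (3) gives
$$|\rho(t_j)|\le\frac{q\lambda a}{2(1-q)}\le\frac{\lambda\eta}2.$$
Hence $|\rho(t_j)-t_j|\le3\lambda\eta/2=3\lambda q^{1/(2m)}$.

**Point 3.** The same computation gives $|\mu-\nu|\le\lambda\nu$ pointwise. Thus $\mu$ is a symmetric probability measure with $\mu\ge\nu/2$. The weights of $\nu$ depend only on $m$ and $q$. For $m=1$, they are $q/2$ and $(1-q)/2$.

**Point 2.** Since $|\rho|\le1/2$ and $\nu(\rho)=0$, each $\nu_y$ is a probability measure. For $\ell\in\mathbb L$,
$$\nu_y(\ell)-\mu(\ell)=\frac{q\lambda}2\big[(\kappa+y)e_+(\ell)+(\kappa-y)e_-(\ell)\big].$$
The bracket is zero when $\kappa=0$. Otherwise it equals $2\kappa e_+(\ell)$ or $2\kappa e_-(\ell)$, both of which are nonnegative. ∎

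### Proof of Theorem 8

**A random instance.** Apply Proposition 7 with
$$q=2/B,\qquad\lambda=\min\{1/2,\ \epsilon q^{-1/(2m)}/3\}.$$
Apply Proposition 4 to the resulting $\mu$, with $N=\lceil10^4n^2/q^2\rceil$ and $k=\lceil\log(200n)\rceil$.

Draw $\bar h\sim\nu^{\otimes\mathbb X}$. Let $\mathcal S_{\mathbb X}$ be uniform, with labels in $\{-1,1\}$ of mean $f^*(x)=\rho(\bar h(x))$. Then $\|\bar h-f^*\|_\infty\le\epsilon$. Call $x$ a *spike* if $|\bar h(x)|=\lambda$. Let $Z$ be the number of spikes, and let $\mathcal T_{\mathbb X}$ be uniform on them. We use only instances in the event
$$E=\{|Z-Nq|\le Nq/(2n)\}.$$
On $E$ we have $Z\ge N/B$, so the density ratio is at most $B$.

The list $\mathbb H$ consists of $\mathbb G$ and $\bar h$, enumerated uniformly at random. Ties are broken by a fixed order on $\mathbb G$, with $\bar h$ last. The size bounds follow from Propositions 4 and 7.

**The posterior.** We may give the learner all its examples at the start. Denote them by $(x_i,y_i)$ and, in the convex case, $x_i'$ for the target points. On samples whose points are all distinct, define the measure
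$$Q(\bar h,\text{sample})=\prod_x\nu(\{\bar h(x)\})\ \prod_{i=1}^n\frac{1+y_i\rho(\bar h(x_i))}{2N}\ \prod_{i=1}^n\frac{\mathbf 1[x_i'\text{ is a spike}]}{Nq}.$$
The last product is omitted when there are no target data.

On these samples, the true joint law $P$ is given by the same formula with $Z$ in place of $Nq$. On $E$ we therefore have
$$P\ge\Big(1+\frac1{2n}\Big)^{-n}Q\ge Q/2.$$
Summing over $\bar h$ and the labels shows that the mass of $Q$ is the probability that at most $2n$ uniform points are distinct. This is at least $1-2n^2/N$.

Under $Q$, given the sample, the coordinates of $\bar h$ are independent. Their laws are $\nu_{y_i}$ at $x_i$, $\frac12(\delta_\lambda+\delta_{-\lambda})$ at $x_i'$, and $\nu=\frac12(\nu_1+\nu_{-1})$ elsewhere. The first and third are $\succeq\mu$ by Proposition 7. The second is $\succeq\mu$ in the convex case, because $\mu$ has mean zero and is supported on $[-\lambda,\lambda]$.

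**The oracle does not reveal $\bar h$.** Successive new look-ups return the entries of $\mathbb H$ in a uniformly random order. Consider the *null run*, in which $\bar h$ is deleted from this order and every minimization is over $\mathbb G$. Let $g_0$ be its output, with $g_0=0$ if it does not finish within $n$ calls.

Fix the sample, the learner's coins and the look-up order of $\mathbb G$. The queries of the null run and its output $g_0$ are then fixed. After adding up losses placed at the same point, each minimization has the form in Proposition 4. So $\bar h$ strictly improves one of them with probability at most $ne^{-2k}\le1/200$. It is among the first $n$ look-ups with probability at most $n/N$. If neither event occurs, induction on the calls shows that the real run coincides with the null run.

**The risk.** Give $g_0(x)=0$ the sign $+1$. Let $Z'$ count the unsampled spikes at which $\bar h$ and $g_0$ have opposite signs. The squared error at each such point is at least $\lambda^2$.

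Under the same conditioning, $Z$ and $Z'$ are sums of independent indicators. Each has variance at most $N/4$, and
$$|\mathbb EZ-Nq|\le2n,\qquad\mathbb EZ'\ge(N-2n)q/2.$$
By Chebyshev's inequality, $E$ fails with probability at most $4n^2/(Nq^2)$, and $Z'<Nq/3$ with probability at most $36/(Nq^2)$.

Adding the failure probabilities leaves an event of $Q$-mass at least $0.99$. On it, $E$ holds, the two runs coincide, and
$$\mathfrak L_{\mathcal T}(g)\ge\lambda^2Z'/Z\ge2\lambda^2/9.$$
Since $P\ge Q/2$ on $E$, we get $\mathbb E_P[\mathfrak L_{\mathcal T}(g)\mathbf 1_E]\ge\lambda^2/10$. Some valid instance therefore has expected risk at least
$$\frac{\lambda^2}{10}\ge\frac1{180}\min\{1,\ B^{1/m}\epsilon^2\}.\qquad∎$$

### A correction lemma

The upper bounds in Theorems 9 and 11 share one procedure. Its state is a pair $\theta=(g,w)$ of functions with values in $[-1,1]$ and $[0,B]$. Let $w^*=d\mathcal T_{\mathbb X}/d\mathcal S_{\mathbb X}$ and $\theta^*=(f^*,w^*)$. Inner products are taken in $L^2(\mathcal S_{\mathbb X};\mathbb R^2)$.

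A *test* is a function
$$\Gamma_\theta(h)=\langle\theta^*-\theta,\ \phi_{\theta,h}\rangle,$$
where $\phi_{\theta,h}$ is computable from $\theta$ and $h$, and has pointwise norm at most $D$. We require that $\Gamma_\theta(h)$ have an unbiased estimate by sample averages of terms bounded by $O(D)$. We also require that one call maximize this estimate over $h$, up to an additive error $\alpha$.

**Lemma 15.** Given at most three tests, $\mathrm{poly}(B,D,1/\alpha,\log(|\mathbb H|/\delta))$ examples and calls suffice to find, with probability at least $1-\delta$, a state with $\Gamma_\theta(h)\le4\alpha$ for every test and every $h\in\mathbb H$.

*Proof.* Start from $\theta=(0,0)$, so that $\|\theta-\theta^*\|^2\le1+B$. Run at most $\lfloor(1+B)D^2/\alpha^2\rfloor+1$ rounds, each on fresh examples. By Hoeffding's inequality and a union bound, batches of polynomial size make all estimates accurate within $\alpha$, with probability at least $1-\delta$.

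In each round, maximize the estimate of each test. If all the returned values are at most $2\alpha$, stop. The conclusion then holds. Otherwise, some returned $h$ has $\Gamma_\theta(h)\ge\alpha$. Add $(\alpha/D^2)\phi_{\theta,h}$ to $\theta$ and clip both components to their ranges.

Clipping cannot increase the distance to $\theta^*$. So each update decreases $\|\theta-\theta^*\|^2$ by at least $2\alpha^2/D^2-\alpha^2/D^2=\alpha^2/D^2$, and the procedure stops in time. ∎

### Proof of Theorem 9

**Upper bound.** Let $m$ be finite. Apply Lemma 15 to the single test
$$\Gamma_\theta(h)=\mathbb E_{\mathcal S}[(y-g)(h-g)^{2m-1}],\qquad\phi_{\theta,h}=((h-g)^{2m-1},0),\qquad D=2^{2m-1}.$$
Its empirical maximization uses only source examples and losses in $\Pi_{2m-1}\subseteq\mathbb L$.

For the final state, put $\Delta=\bar h-g$ and $z=\|\Delta\|_{L^{2m}(\mathcal S_{\mathbb X})}$. Then
$$4\alpha\ge\Gamma_\theta(\bar h)\ge\mathbb E\Delta^{2m}-\epsilon\,\mathbb E|\Delta|^{2m-1}\ge z^{2m-1}(z-\epsilon).$$
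Hence $z\le\epsilon+(4\alpha)^{1/(2m)}$, and
$$\mathfrak L_{\mathcal T}(g)\le\|g-f^*\|_{L^{2m}(\mathcal T_{\mathbb X})}^2\le B^{1/m}\big(2\epsilon+(4\alpha)^{1/(2m)}\big)^2.$$
The risk never exceeds $4$. Taking $4\alpha=(\gamma/(10B))^{2m}$ and $\delta=\gamma/8$ gives $A_{\mathbb L}(B)\le4B^{1/m}$. For infinite order, this holds with every finite $m$, so $A_{\mathbb L}(B)\le4$.

**Lower bound.** Suppose first that $m$ is finite and $B>2\cdot4^m$, and that a learner attains $A<B^{1/m}/180$. Fix $\epsilon=B^{-1/(2m)}$ and $0<\gamma<1/180-A\epsilon^2$. The sizes of the instances in Theorem 8 do not depend on the learner, and its budget on them is polylogarithmic in $n$. For large $n$ this budget is at most $n$, which contradicts Theorem 8.

In the remaining cases $B^{1/m}\le8$, so it suffices to show that $A_{\mathbb L}(B)\ge A^+_{\mathbb L}(B)\ge1$. Take $\mathbb H=\{0\}$, both marginals uniform on $N$ points, and $y=f^*(x)=\pm\epsilon$ with independent uniform signs. From $n$ labeled examples, every learner has average risk at least $(1-n/N)\epsilon^2$. The allowed $n$ is polylogarithmic in $N$, so letting $N\to\infty$ and then $\gamma\to0$ proves the claim. ∎

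### Proof of Proposition 10

Put $\Delta=\bar h-g$ and $z^2=\mathbb E_{\mathcal S}[w\Delta^2]$. By the Cauchy–Schwarz inequality,
$$z^2=\mathbb E_{\mathcal S}[w(y-g)\Delta]+\mathbb E_{\mathcal S}[w(\bar h-f^*)\Delta]\le U(g,w)+\epsilon z\sqrt{\mathbb E_{\mathcal S}[w]}.$$
Therefore $z\le\epsilon\sqrt{\mathbb E_{\mathcal S}[w]}+\sqrt{U(g,w)}$. Since $\Delta^2\in\mathbb F_g$,
$$\mathbb E_{\mathcal T_{\mathbb X}}[\Delta^2]\le z^2+\mathrm{IMD}_{\mathbb F_g}(\mathcal T_{\mathbb X},w\mathcal S_{\mathbb X}).$$
The result follows from $\sqrt{\mathfrak L_{\mathcal T}(g)}\le\epsilon+\|\Delta\|_{L^2(\mathcal T_{\mathbb X})}$. ∎

### Proof of Theorem 11

**Point 1.** A convex family has order one, so the upper bound follows from Theorem 9. The lower bound is proved as in Theorem 9, using the convex case of Theorem 8.

**Point 2.** The bound $A^+_{\mathbb L}(B)\ge1$ was proved above. For the upper bound, apply Lemma 15 with $D=4B$ to the following tests.

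| $\Gamma_\theta(h)$ | $\phi_{\theta,h}$ |
|---|---|
| $\mathbb E_{\mathcal S}[w(y-g)(h-g)]$ | $(w(h-g),\ 0)$ |
| $\mathbb E_{\mathcal T_{\mathbb X}}[(h-g)^2]-\mathbb E_{\mathcal S}[w(h-g)^2]$ | $(0,\ (h-g)^2)$ |
| $\mathbb E_{\mathcal S}[w]-1$ | $(0,\ -1)$ |

Their empirical versions use losses in $\Pi_2$, which is contained in $\mathbb L$ by Proposition 6. In the final state, $U(g,w)$ and the IMD are at most $4\alpha$, and $\mathbb E_{\mathcal S}[w]\le1+4\alpha$. Proposition 10 gives
$$\sqrt{\mathfrak L_{\mathcal T}(g)}\le2\epsilon+6\sqrt\alpha.$$
Taking $\sqrt\alpha=\gamma/60$ and $\delta=\gamma/8$ yields expected risk at most $4\epsilon^2+\gamma$. ∎

### Proof of Theorem 12

Let $\mathbb L$ be the family of all convex losses. Apply Proposition 7 with $m=1$, $q=1/K$ and $\lambda=\min\{1/2,\epsilon\sqrt K/3\}$. Contexts are uniform on $10^3n^2$ points, and $\mathbb X$ is the set of context–action pairs.

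Draw $\bar h\sim\nu^{\otimes\mathbb X}$, and let rewards be $\pm1$ with mean $f^*=\rho\circ\bar h$. Build $\mathbb G$, $\mathbb H$ and the oracle as in Theorem 8, with $k=\lceil\log(200n)\rceil$. The misspecification is at most $\epsilon$, and $|f^*|\le\lambda$.

**The optimal reward.** Consider the policy that plays an action $a\ge2$ with $\bar h(c,a)=\lambda$ if there is one, and action $1$ otherwise. The value $f^*(c,1)$ has mean zero and is independent of the other actions. Hence
$$\mathbb E\max_af^*(c,a)\ge\lambda\Big(1-\big(1-\tfrac1{2K}\big)^{K-1}\Big)\ge\lambda(1-e^{-2/5})\ge0.32\lambda.$$

**The learner's reward.** The contexts are distinct except with probability at most $1/1000$. Fix distinct contexts, the learner's coins and the look-up order of $\mathbb G$. Consider the null run, which receives real rewards but whose calls are answered from $\mathbb G$. If it attempts more than $n$ calls or fails to choose an action, let it play action $1$ from then on.

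Its actions are functions of past rewards, so the likelihood of a history is
$$\prod_t\frac{1+y_t\,\rho(\bar h(c_t,a_t))}2.$$
Given any history, the coordinates of $\bar h$ are therefore independent, with law $\nu_{y_t}$ at played pairs and $\nu$ elsewhere. This has two consequences. Each new action has expected reward $\nu(\rho)=0$. Also, by Proposition 4, $\bar h$ strictly improves each minimization with conditional probability at most $e^{-2k}$.

Counting repeated contexts and look-ups as well, the total failure probability is at most $1/1000+1/200+1/1000<0.01$. Outside these failures, the real and null runs coincide. Since $|f^*|\le\lambda$, the expected total reward of the real run is at most $0.02\lambda T$.

The average regret is thus at least $0.3\lambda T\ge\frac T{10}\min\{1,\epsilon\sqrt K\}$, and some instance attains this bound. ∎

### Proof of Proposition 13

For each oracle, we give a valid implementation with the following property. Its answers depend only on $\mathbb G$ and the queries, until $\bar h$ strictly improves a sum of convex losses determined by those queries. Each call involves one such sum. The null-run arguments then apply unchanged.

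**Convex optimization.** Given a convex function $\Phi$, choose a minimizer $g_0$ over $\operatorname{conv}\mathbb G$. By first-order optimality, some subgradient $v\in\partial\Phi(g_0)$ satisfies $\langle v,g_0\rangle=\min_{g\in\mathbb G}\langle v,g\rangle$. Choose $g_0$ and $v$ as functions of $\Phi$ and $\mathbb G$ only.

Unless $\bar h$ strictly improves this linear objective, every $g\in\operatorname{conv}\mathbb H$ satisfies
$$\Phi(g)\ge\Phi(g_0)+\langle v,g-g_0\rangle\ge\Phi(g_0).$$
In that case the oracle returns $g_0$. Otherwise, it returns any minimizer over $\operatorname{conv}\mathbb H$.

**Online regression.** The square loss on $[-1,1]$ is $1/8$-exp-concave. The exponentially weighted average of $M$ experts therefore has regret at most $8\log M$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3).

Run this forecaster on $\mathbb G$ until the cumulative loss of $\bar h$ first falls strictly below that of every member of $\mathbb G$. Then restart it on $\mathbb H$. At the switch, $\bar h$ leads by at most $4$. The regret against $\mathbb H$ is thus at most $16\log|\mathbb H|+4$ on every sequence. ∎

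### Proof of Theorem 14

Define
$$\psi(t)=\operatorname{sgn}(t)(|t|-2\epsilon)_+,\qquad\varphi(u,v,y)=\psi(u-v)\Big(\frac{u+v}2-y\Big),$$
and let $\Phi(h,h')=\sum_{i=1}^n\varphi(h(x_i),h'(x_i),y_i)$. On $[-1,1]^3$, the function $\varphi$ is antisymmetric in $(u,v)$, bounded by $4$, and $3$-Lipschitz in each of $u$ and $v$.

**Statistical step.** Fix $h$, and write $\psi_h=\psi(h-\bar h)$ and $\Lambda(h)=\mathbb E_{\mathcal S}[\psi_h^2]$. Given $x$, the variable $\varphi(h(x),\bar h(x),y)$ lies in an interval of length $2|\psi_h|$. Its mean is at least
$$|\psi_h|\big(|h-\bar h|/2-\epsilon\big)=\psi_h^2/2.$$
Hoeffding's lemma and the inequality $e^{-z}\le1-z/2$ on $[0,1]$ give
$$\mathbb E\,e^{-\varphi/2}\le\mathbb E\,e^{-\psi_h^2/8}\le e^{-\Lambda(h)/16}.$$
Multiply over the sample, sum over $h$ and apply Jensen's inequality to obtain
$$\mathbb E\max_{h\in\mathbb H}\Big[\frac n{16}\Lambda(h)-\frac12\Phi(h,\bar h)\Big]\le\log|\mathbb H|.\tag{4}$$
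Since $|h-f^*|\le3\epsilon+|\psi_h|$, we also have $\mathfrak L_{\mathcal T}(h)\le18\epsilon^2+2B\Lambda(h)$. By (4), it remains to find a random $\hat h\in\mathbb H$ with $\mathbb E\,\Phi(\hat h,\bar h)\le7$.

**A bilinear game.** Fix the sample and the grid $\{j/n:|j|\le n\}$. Encode $h(x_i)$ by the probability vector on its neighboring grid points that has mean $h(x_i)$. Concatenating these vectors gives $z(h)\in\mathbb R_+^d$, with $d=n(2n+1)$ and $\|z(h)\|_1=n$.

Let $M$ be the block diagonal matrix whose $i$-th block lists $\varphi(u,v,y_i)$ over grid points $u$ and $v$. Then
$$M^\top=-M,\qquad\|Mz(h)\|_\infty\le4,\qquad|z(h)^\top Mz(h')-\Phi(h,h')|\le6.$$
A linear function of $z(h)$ is a sum of piecewise linear functions of the values $h(x_i)$, with breakpoints on the grid. On $[-1,1]$, such functions are spanned by $|u-t|$ for $t$ in the grid. One call therefore minimizes any linear function of $z(h)$.

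**Self-play.** Let $R=64nd$, $J=2nR$ and $c_1=0$. For $t=1,\dots,J$, draw a fresh $\xi_t$ uniformly from $[0,R]^d$ and set
$$h_t\in\operatorname*{argmin}_{h\in\mathbb H}\langle z(h),c_t+\xi_t\rangle,\qquad c_{t+1}=c_t+Mz(h_t).$$
Output a uniformly chosen $h_t$ as $\hat h$. This takes $J=O(n^4)$ calls.

Let $\Psi(c)=\mathbb E_\xi\min_h\langle z(h),c+\xi\rangle$, and let $\bar z(c)$ be the expected encoding of the minimizer. For $e=Mz(h_t)$, the laws of $c+\xi$ and $c+e+\xi$ are within total variation distance $4d/R$. Also, $|\langle z(h),e\rangle|\le4n$ for all $h$. Consequently,
$$\Psi(c+e)-\Psi(c)\ge\langle\bar z(c+e),e\rangle\ge\langle\bar z(c),e\rangle-\frac{32nd}R=\langle\bar z(c),e\rangle-\frac12.$$
Given $c_t$, the expectation of $\langle\bar z(c_t),Mz(h_t)\rangle$ is $\bar z(c_t)^\top M\bar z(c_t)=0$. Since $\Psi(0)\ge0$, summing over $t$ gives
$$-\frac J2\le\mathbb E\,\Psi(c_{J+1})\le\mathbb E\langle z(\bar h),c_{J+1}\rangle+nR=-J\,\mathbb E\big[z(\hat h)^\top Mz(\bar h)\big]+\frac J2.$$
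Thus $\mathbb E[z(\hat h)^\top Mz(\bar h)]\le1$, and $\mathbb E\,\Phi(\hat h,\bar h)\le7$, as required. ∎
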